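# Counter-Based Energy Efficient Ethernet Links Can Synchronize Themselves and Beat the Poisson Power–Delay Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**—With Poisson input at load $\rho$, the product of the Wakeup rate and the mean delay of an Energy Efficient Ethernet (EEE) link is at least about $(1-\rho)/2$. We show that this tradeoff can fail by an arbitrarily large factor in a network, even if all sources are Poisson and the links are not coordinated.

We study $n$ links under the $N$ policy, with fixed-size frames, uniform random routing and a common propagation delay $d$. The Sleep takes time $T_s$, the Wakeup time is uniform on $[T_w,T_w+\sigma]$, and sending $N$ frames takes a small fixed time $\nu$. Suppose that $T_s\le T_w/10$ and $3T_w/4\le\sigma<T_w$. Fix any load and a large $d$, and let the routes be long enough and the line rate high enough. Then, from any initial state and for all large $n$, the traffic gathers into one circulating burst. The long-run mean delay per hop, excluding propagation, is arbitrarily close to $D_*=T_w+\sqrt{2\sigma\nu}$, which does not depend on the load. The Wakeup rate is arbitrarily close to $1/(d+D_*)$.

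At light load the timing condition relaxes to $T_s<\sigma<T_w$. For constant transition times, as in the standard, we prove that a burst present at the start survives for an exponentially long time.

**Index Terms**—Energy Efficient Ethernet, burst transmission, $N$ policy, queueing network with vacations, synchronization.

## I. Introduction

An EEE interface saves power by entering a low power idle (LPI) mode when its buffer is empty [2]. Each Sleep and each Wakeup consumes full power and carries no traffic. The burst transmission (BTR) strategy therefore postpones the Wakeup until $N$ frames are waiting or a timer $\tau$ expires.

Pan, Ye, Lee and Hu [1] stressed that the resulting vacations are governed by the arrivals. For Poisson input they derived the power efficiency and a generalized P-K formula for the mean delay. Their conclusion is that the delay grows without bound as the power efficiency approaches its maximum.

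Most links, however, are fed by other links. It is natural to apply the Poisson formulas anyway when a link merges many small streams. But if arrivals govern vacations, then the vacations of one link help to govern those of the next, and the streams need not be independent. This paper shows that the dependence can change both performance measures completely, and in the network's favor.

### A. Previous work

Single coalescing links are analyzed in [1], [3], [4], and [5] bounds the energy that one link can save at a given mean delay.

Rodríguez-Pérez et al. [6] study networks in which a link wakes at the first arrival. They model an aggregating link by Poisson input, and they show that each further link of a tandem adds a delay of about $T_w$. They leave coalescing as future work. That a burst can cross many sleeping links cheaply is also the idea behind [7]–[9], where bursts are created deliberately by shapers or coordinated schedules.

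Treating each node of a large, highly connected network as a queue with Poisson input is known as the Poisson hypothesis. It has been proved for symmetric networks of servers without vacations [10], [11]. Rybko, Shlosman and Vladimirov [12] constructed a closed multiclass priority network whose infinite limit oscillates when started from suitable states. Our network has one class and FIFO service, and our main theorem covers every initial state.

Synchronization through thresholds and resets is familiar from pulse-coupled oscillators [13] and routing timers [14]. The plan of comparing the probabilities of entering and leaving a set of states is the standard one of Freidlin and Wentzell [15].

### B. Our Approach and Contributions

We consider a symmetric network with fixed-size frames, a long common propagation delay, long routes and a high line rate $\mu$.

If almost all links transmit together, their output reaches all links at full rate and triggers the counters together. Destroying this pattern needs an event of probability at most $e^{-cn\mu}$. Creating it needs little more than a favorable choice of $O(n)$ Wakeup times, which is much more likely. Our contributions are the following.

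1. For any load, any $\nu$ and any $0\le\sigma<T_w$, an existing burst survives for a time exponential in $n\mu$. We find its mean delay and Wakeup rate (Theorem 2).
2. If $\nu$ is small and the Wakeup time is sufficiently variable, these values are the long-run performance from every initial state (Theorem 1).
3. Under the same conditions the Poisson tradeoff can fail by any factor. The timer setting recommended in [1] gives up the gain in power (Section VI).

The results are asymptotic. Our constants are far from practical values, and our bound on the time needed to form the burst is exponential.

Section II gives the model. Sections III and IV treat the persistence and the formation of the burst. Section V proves the theorems, Section VI discusses the tradeoff, and Section VII concludes.

The main notation is as follows.

- Protocol parameters
  - $T_s$: duration of the Sleep
  - $T_w$, $\sigma$: minimum and spread of the Wakeup duration
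  - $N=\nu\mu$: counter threshold
  - $b=\nu+T_s+T_w+\sigma$
- Network parameters
  - $n$: number of links
  - $d$: propagation delay
  - $p$: probability of a further hop
  - $\lambda=\rho\mu$: frame rate per link, with $0<\rho<1$
- Variables
  - $q_i$: backlog of link $i$
  - $A_i(I)$: input of link $i$ in an interval $I$
  - $a(I)$: average of $A_i(I)$ over the links
  - $Z$: total work in buffers and in flight, divided by $n$

## II. Vacation Model of an EEE Network

We make the following assumptions.

- Each link has an unlimited FIFO buffer, and each frame takes time $1/\mu$ to send.
- When its buffer empties, a link performs an uninterruptible Sleep and enters LPI. It begins a Wakeup as soon as the Sleep is over and it holds $N$ frames. There is no timer.
- A Wakeup lasts $T_w+U$, where the variables $U$ are independent and uniform on $[0,\sigma]$, with $0\le\sigma<T_w$. The link then transmits until it is empty. We call this busy period a *burst*.
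- A transmitted frame is in flight for time $d$. It then exits with probability $1-p$, and otherwise joins a uniformly chosen link.
- External frames form a Poisson process of rate $n(1-p)\lambda$ and join uniformly chosen links.

At ties, arrivals precede departures. In the initial state the backlogs are finite, and frames in flight from one link are at least $1/\mu$ apart. Backlogs and inputs are measured in transmission time, so a frame counts $1/\mu$ and the threshold is $\nu$.

We call $T_s,T_w,\sigma,\nu,\rho,d$ the *fixed parameters*. Constants in $O(\cdot)$ depend only on them. The number $\nu\mu$ is an integer, and "large $\mu$" never depends on $n$.

Let $f(T)$ be the expected number of Wakeups per link and per unit time in $[0,T]$. Let $D(T)$ be the expected number of frames at a link, averaged over the links and over $[0,T]$, divided by $\lambda$. By Little's Law, its long-run value is the mean delay per hop, excluding propagation.

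### A. Backlog

**Lemma 1.** *For $s<t$,*
$$q_i(t)\le b+\max\Big\{q_i(s)+A_i(s,t]-(t-s),\ \sup_{s<r\le t}\big(A_i[r,t]-(t-r)\big)\Big\}.$$

*Proof.* The supremum is nonnegative, so we may assume $q_i(t)\ge\nu$. Let $r\ge s$ be the earliest time such that $q_i\ge\nu$ throughout $[r,t]$. The link transmits from time $r+T_s+T_w+\sigma$ until $t$. Either $r=s$, or $q_i(r-)\le\nu$. These cases give the two terms. ∎

**Lemma 2.** *For fixed $p<1$ and large $\mu$,*
$$E(q_i(t)-b)^+\le C_p/\mu+C'e^{-c't},\tag{1}$$
$$\limsup_{j\to\infty}E\big(|Z(jd)-\rho d|-b\big)^+\le C_p/\mu+\sqrt{3d/\mu}.\tag{2}$$
*Here $C_p$ depends only on $p,\rho$, and the positive constants $C',c'$ depend only on $p,\rho,\mu,q_i(0)$. The expected work transmitted per link by time $T$ differs from $\rho T$ by a bounded amount. This bound is uniform in $n$ if the initial backlogs are uniformly bounded.*

*Proof.* At most $n(\mu x+1)$ frames finish their flight in an interval $I$ of length $x$, and each joins link $i$ with probability $p/n$. With $\bar\rho=p+(1-p)\rho<1$, this gives
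$$Ee^{\vartheta\mu A_i(I)}\le\exp\{(e^\vartheta-1)(\bar\rho\mu x+1)\}.$$
Choose $\vartheta>0$ with $(e^\vartheta-1)\bar\rho<\vartheta$. Then $Ee^{\vartheta\mu(A_i(I)-x)}$ decays exponentially in $\mu x$. In Lemma 1 take $s=0$, round $t-r$ up to a multiple of $1/\mu$, and sum over these multiples. The inequality $y^+\le e^{\vartheta\mu y}/(\vartheta\mu)$ gives (1).

Let $Z_j=Z(jd)$, and let $Q_j$ be the average backlog at time $jd$. The frames that finish their flight in $(jd,(j+1)d]$ are exactly those in flight at $jd$. Hence
$$Z_{j+1}-\rho d=p(Z_j-\rho d)+(1-p)Q_j+\chi_j,$$
where the $\chi_j$ are martingale differences of variance at most $3(1-p)d/(n\mu)$. Iterating and using (1) gives (2), and shows that $EZ$ is bounded. The last statement follows by balancing exits against external arrivals. ∎

### B. Power Efficiency

Let $\varphi_l$ be the power in LPI and $\varphi_h$ the power in all other states. A link is on vacation for a fraction $1-\rho$ of the time. If its long-run Wakeup rate is $f$, the fraction of energy saved is
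$$\eta=\eta^*\Big(1-\frac{f\,(T_s+T_w+\sigma/2)}{1-\rho}\Big),\qquad \eta^*=\frac{(1-\rho)(\varphi_h-\varphi_l)}{\varphi_h}.\tag{3}$$
The loss $\eta^*-\eta$ is thus proportional to $f$.

## III. Persistence of a Single Burst

From now on we assume
$$u:=\min(\rho,1-\rho)\,d/10\ \ge\ 10b.\tag{4}$$
Put $\Delta=(T_w-\sigma)/3$ and $H=\sigma+\Delta$. Fix a tolerance $\kappa>0$ with
$$\kappa\le\nu/10,\qquad H+8\kappa\le T_w,\qquad 14\kappa(H+\nu)/\nu\le\Delta,$$
and set
$$\omega=\kappa^2/(4800d),\qquad\beta=\omega/d,\qquad\theta=24\omega\mu.$$
In this section $n\ge2$, $12(1-p)d\le\omega$, and $\mu$ is large.

### A. One Round

Since $n$ may be arbitrarily large compared with $\mu$, some links will always be out of step. We track them by a *level* $L_i$:

- $L_i=0$ if link $i$ is in LPI and $q_i\le3\kappa$;
- $L_i=1$ if it is in LPI with a larger backlog;
- $L_i=\max(2,\lceil q_i/u\rceil)$ otherwise.

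A time $t$ is *coherent* if, for some $M$, all but at most $\beta n$ links send exactly one burst during $[t-d,t]$, which starts in $[t-d,t-d+H]$, ends by $t$, and has length in $[M,M+6\kappa]$. We call these links *aligned*. A coherent time is

- *good* if $\sum_iL_i\le\beta n/2$ and $|Z-\rho d|\le2u$;
- a *seed* if $\sum_iL_i\le\beta n/8$ and $|Z-\rho d|\le u$.

Shift a good time to $0$. The average backlog is at most $\nu+\omega\le 2b$, and the work in flight per link is within $7\kappa$ of $M$. Therefore $|M-\rho d|\le3u$.

Let the burst of aligned link $i$ have started at $-d+s_i$, and let $G(x)$ be the average of $(x-s_i)^+$ over the aligned links. The function $G$ is convex, $G(0)=0$, and $G(x)\ge x-H$. Define $g$ by $G(g)=\nu-5\kappa$, so that $g\le H+\nu$.

The *round* that starts at $0$ is the interval $(0,P]$, where
$$P=d+g+T_w\le d+2b.$$
Its first phase is $(0,h]$ with $h=\rho d+5u$, and its second phase is $(h,P]$. Both phases are shorter than $d$, and the second has length at least $5u$.

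Let $\xi_i$ be the supremum of $|A_i(I)-a(I)|$ over intervals $I$ in the first phase, and let $\zeta_i=A_i(h,P]$. The round is *quiet* if the following hold.

- (Q1) In each phase, external arrivals and exits together carry work at most $\omega n$.
- (Q2) At most $\beta n/4$ links have $\xi_i\ge\kappa$.
- (Q3) At most $\beta n/4$ links have $\zeta_i\ge\kappa$.

Put
$$y_i=\lfloor\xi_i/\kappa\rfloor+\lfloor\zeta_i/\kappa\rfloor,\qquad Y_i=4y_i-\mathbf 1\{\zeta_i=0\}.$$
Link $i$ is *regular* if $L_i(0)=0$ and $y_i=0$. A quiet round has at most $\beta n$ irregular links. Let $U_i$ be the random part of the first Wakeup that link $i$ begins after time $0$.

**Lemma 3.** *In a quiet round that starts at a good time, the following hold.*

1. *Each regular link sends exactly one burst. It starts at a time $g+T_w+U_i+O(\kappa)$ in $[P-d,P-d+H]$. Its length lies in $[M',M'+6\kappa]$ for a common $M'=M+O(\kappa)$. Thus $P$ is coherent, with the regular links aligned.*
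2. *$L_i(P)\le(L_i(0)+Y_i)^+$ for every link.*
3. *$a(h,P]\le4\omega$. This statement does not need (Q3).*

*Proof.* Put $t_e=H+M+6\kappa$, which is less than $h$. In the first phase, unaligned links, rounding to whole frames, external arrivals and exits change the average input by at most $3\omega\le\kappa$. Hence
$$|a(0,x]-G(x)|\le\kappa\quad(x\le M),\qquad a(0,x]\ge x-H-7\kappa\quad(x\le t_e),\qquad a(t_e,h]\le\kappa.\tag{5}$$
Also $a(0,h]\le M+7\kappa$. Since no link sends faster than the line rate, $a(I)\le|I|+2\omega$ for every interval $I$ in the first phase.

*Links that start in LPI.* Suppose $L_i(0)\le1$ and $\xi_i<\kappa$. By (5),
$$A_i(0,x]>x-T_w\qquad(x\le t_e).$$
The counter therefore reaches its threshold by time $T_w+\nu$, and the burst starts between $T_w$ and $2b$. By a time $x\ge T_w$ the link has sent at most $x-T_w$, so it cannot empty until after $t_e$. It does empty by time $M+3b<h-T_s$. After that it receives at most $2\kappa$ in the first phase. If also $\zeta_i<\kappa$, it remains in LPI and $L_i(P)=0$.

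*Statement 1.* Suppose $L_i(0)=0$ and $\xi_i<\kappa$. By (5), the threshold is not reached while $G\le\nu-5\kappa$, and it has been reached once $G\ge\nu+2\kappa$. Convexity gives $G(kg)\ge kG(g)$ for $k\ge1$. So the Wakeup begins between $g$ and
$$g+\frac{7\kappa g}{\nu-5\kappa}\le g+\Delta.$$
This gives the start time. The burst length lies between $M'=a(0,t_e]-\kappa$ and $a(0,t_e]+5\kappa$.

*Statement 2.* The second phase has length at least $5u$, so Lemma 1 gives
$$q_i(P)\le(q_i(0)-4u)^++b+\xi_i+\zeta_i.$$
It follows that
$$L_i(P)\le\max(2,L_i(0)-3)+y_i.$$
This proves the claim if $y_i\ge1$, if $L_i(0)\ge3$, or if $L_i(0)=2$ and $\zeta_i>0$. The case $L_i(0)\le1$, $y_i=0$ was settled above.

In the remaining case $L_i(0)=2$, $y_i=0$ and $\zeta_i=0$. Lemma 1 gives $q_i(h)\le3u$. With no further arrivals the link reaches LPI within time $3u+2b$, so $L_i(P)\le1$.

*Statement 3.* Frames that finish their flight in $(h,d]$ come from unaligned links. Those that finish in $(d,P]$ were sent by time $P-d\le2b$, so they come from links with $L_i(0)\ge1$ or $\xi_i\ge\kappa$. Adding the external work gives
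$$a(h,P]\le\beta(d+1/\mu)+\beta(2b+1/\mu)+\omega\le4\omega.\qquad∎$$

### B. Many Rounds

We use the following fact [16]. If balls are placed independently into bins, the indicators of "ball $k$ is in bin $i$" are negatively associated. In particular, $E\prod_iF_i\le\prod_iEF_i$ whenever each $F_i\ge0$ depends only on the indicators of bin $i$, and the $F_i$ are all nondecreasing or all nonincreasing.

**Lemma 4.** *Given the past at a good time, the round fails to be quiet with probability at most $2e^{-\omega n\mu/2}+2^{n+1}e^{-\theta\beta n}$. Moreover, for each set $S$ of links,*
$$E\Big[\mathbf 1\{\text{quiet}\}\prod_{i\in S}e^{\theta Y_i}\Big]\le(1-e^{-\theta/2})^{|S|}.\tag{6}$$

*Proof.* The number of external arrivals and exits in a phase is dominated by the sum of a Poisson variable and an independent binomial variable. Its mean is at most $3(1-p)n\mu d$. Chernoff's bound shows that (Q1) fails in a phase with probability at most $e^{-\omega n\mu/2}$.

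A phase is shorter than $d$, so its arrival times do not depend on the choices of links made within it. We condition on these times and regard the frames as balls.

Under (Q1) the first phase has at most $n\mu d$ balls. Bernstein's maximal inequality gives
$$\Pr\{\xi_i\ge j\kappa\}\le2e^{-j\kappa^2\mu/(10d)}=2e^{-20j\theta},\qquad j\ge1.$$
Write $\xi_i=\max(\xi_i^+,\xi_i^-)$, where the two terms are the largest excess and the largest deficit. They are monotone in the indicators of bin $i$, and $Ee^{8\theta\lfloor\xi_i^\pm/\kappa\rfloor}\le1+e^{-\theta}$. The Cauchy–Schwarz inequality and negative association give
$$E\prod_{i\in S}e^{4\theta\lfloor\xi_i/\kappa\rfloor}\le(1+e^{-\theta})^{|S|}.\tag{7}$$

Under (Q1) and (Q2) the second phase has at most $4\omega n\mu$ balls, by Lemma 3. Therefore
$$\Pr\{\zeta_i\ge j\kappa\}\le e^{8\omega\mu-j\kappa\mu}\le e^{-20j\theta},\qquad\Pr\{\zeta_i=0\}\ge4^{-4\omega\mu}\ge e^{-\theta/4}.$$
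So (7) also holds with $\zeta_i$ in place of $\xi_i$. Markov's inequality now bounds the failure probabilities of (Q2) and (Q3) by $2^ne^{-\theta\beta n}$ each.

Finally, $4\lfloor\zeta_i/\kappa\rfloor-\mathbf 1\{\zeta_i=0\}$ is nondecreasing in the indicators. Integrate the second phase and then the first. Each $i\in S$ contributes a factor of at most
$$(1+e^{-\theta})\big(1+e^{-\theta}-(1-e^{-\theta})e^{-\theta/4}\big)\le1-e^{-\theta/2}.\qquad∎$$

A *run* is a sequence of consecutive rounds that starts at a seed. It continues as long as each round is quiet and ends at a good time.

**Lemma 5.** *There is $c>0$, depending only on the fixed parameters and $\kappa$, with the following property. A run started at a stopping time lasts at least $K=\lceil e^{cn\mu}\rceil$ rounds with conditional probability at least $1-2e^{-cn\mu}$.*

It matters below that $c$ does not depend on $p$.

*Proof.* Lemma 4 covers rounds that are not quiet. A quiet round ends at a coherent time, so it remains to control the levels and $Z$.

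*Levels.* Index the rounds by $l=0,1,\dots$, and write $L_i^{k}$ for the level after $k$ rounds. If the first $k$ rounds start at good times and are quiet, iterating Lemma 3 gives
$$e^{\theta L_i^k/2}\le1+e^{-\theta/2}e^{\theta L_i^0}\sum_{j=0}^{k-1}\exp\Big(\theta\sum_{l=j}^{k-1}Y_i^l\Big).$$
Multiply over $i$ and expand the product. Apply (6) to each term, starting with the last round. Since $\sum_{j\ge1}(1-e^{-\theta/2})^j\le e^{\theta/2}$, the expectation of $\exp(\frac\theta2\sum_iL_i^k)$ on this event is at most
$$\prod_i\big(1+e^{\theta L_i^0}\big)\le2^ne^{\theta\beta n/8}.$$
So the run stops at a given round because $\sum_iL_i>\beta n/2$ with probability at most $2^ne^{-\theta\beta n/8}$.

*Total work.* The number of external arrivals in a round is Poisson with mean $(1-p)n\mu\rho P$. The number of exits lies between two binomial variables with success probability $1-p$, both independent of the external arrivals. The smaller has at least $n\mu(Z-2b)$ trials, and the larger has at most $n\mu(Z+3b)$.

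Let $e^\vartheta=1+b/d$, and let $Z'$ be the value of $Z$ after the round. If $Z\ge\rho d+u$, then
$$\log Ee^{\vartheta n\mu(Z'-Z)}\le(1-p)n\mu\big[(e^\vartheta-1)(\rho d+2b)-(1-e^{-\vartheta})(\rho d+8b)\big]\le0.$$
If $Z\le\rho d-u$, then
$$\log Ee^{-\vartheta n\mu(Z'-Z)}\le(1-p)n\mu\big[(e^\vartheta-1)(\rho d-7b)-(1-e^{-\vartheta})\rho d\big]\le0.$$
A quiet round changes $Z$ by at most $2\omega$. By the maximal inequality for supermartingales, an excursion of $|Z-\rho d|$ above $u$ reaches $2u$ with probability at most $e^{-\vartheta n\mu(u-2\omega)}$.

For a suitable $c$, the three failure bounds add up to at most $e^{-2cn\mu}$. There are at most $K$ rounds and $K$ excursions, and a union bound completes the proof. ∎

## IV. Formation of the Burst

In this section $T_s<\sigma<T_w$. Write $w=T_w$ and $w_1=T_w+\sigma$. Let
$$J=\lfloor(w+T_s)/(\sigma-T_s)\rfloor+1\ge2.$$
Choose $m_0\in(0,w/1000]$ so small that $\ell=w+T_s+3m_0$ satisfies $J(w_1-\ell)>\ell$. Define
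$$\rho_0=\frac{m_0}{2J\ell},\qquad\nu_0=\min\Big(\frac{m_0}{J},\frac{m_0^2}{10^9w}\Big).$$
These constants depend only on $T_s,T_w,\sigma$.

**Condition F.** *We have $T_s<\sigma<T_w$ and $0<\nu\le\nu_0(1-\rho)$, and at least one of the following holds:*

- *(a) $\rho\le\rho_0$;*
- *(b) $T_s\le T_w/10$ and $\sigma\ge3T_w/4$.*

Let $\delta>0$ be small, with $\sigma/\delta$ an integer. A state is *typical* if
$$|Z-\rho d|\le2b,\qquad\sum_i(q_i-b)^+\le\delta bn.$$

**Lemma 6.** *Assume Condition F, and let $d$ be large. There is $T_1$, depending only on the fixed parameters, for which the following holds. Let $c$ be as in Lemma 5. Choose $\delta$ small, then $p$ close to $1$, then $\mu$ large, and let $n$ be large. From any typical state, with probability at least $e^{-cn\mu/2}$, some multiple of $H/2$ within the next $T_1$ time units is a seed.*

*Proof.* We specify an event on which the evolution is under our control, and then steer the network to a seed.

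**Step 1: the controlled network.** Let $\mathcal O$ be the set of links with $q_i(0)>2b$. It has at most $\delta n$ members, which hold work at most $2\delta bn$. Put $n'=n-|\mathcal O|$ and $r=\lceil\sqrt\mu\rceil$.

Generate the choices of links from two independent sequences. The first serves frames sent by $\mathcal O$ after time $0$, and the second serves all other frames. Write each $U$ as a remainder, uniform on $[0,\delta)$, plus an independent *offset*, uniform on $\{0,\delta,\dots,\sigma-\delta\}$. With $k_1=\lceil\mu T_1\rceil+1$, we require the following.

- There are no external arrivals by time $T_1$, and none of the first $nk_1$ flights ends in an exit.
- The first $|\mathcal O|k_1$ choices of the first sequence lie in $\mathcal O$.
- In the second sequence, each of the first $\lceil nk_1/(n'r)\rceil$ blocks of $n'r$ choices contains every link outside $\mathcal O$ exactly $r$ times.
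- The first $\lceil T_1/w\rceil+1$ offsets of each link take prescribed values. These values may depend on both sequences and on all remainders.

By Stirling's bound, a block has the required form with probability at least $(n'/n)^{n'r}(e\sqrt r)^{-n'}$. Each prescribed offset has probability $\delta/\sigma$. The whole event therefore has probability at least
$$\exp\big\{-n\mu\,[O(1-p)+O(\delta\log(1/\delta))+o(1)]\big\},$$
where $o(1)\to0$ as $\mu\to\infty$, uniformly in $n$. This is at least $e^{-cn\mu/2}$.

On this event the $n'$ links outside $\mathcal O$ form a closed deterministic network. Until Step 4 is complete, "link" and the average $a$ refer to this network. Its work per link is a constant $m$, with $|m-\rho d|\le3b$. For intervals within $[0,T_1]$,
$$|A_i(I)-a(I)|\le\delta,\qquad A_i(I)\le|I|+O(\delta),\qquad a(I)\le m\ \text{ if }|I|\le d.\tag{8}$$
By Lemma 1, all backlogs stay below $4b$.

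A link is *committed* from the moment its counter reaches the threshold until it next empties. Otherwise it is *waiting*, and its backlog is below $\nu$. We need two facts.

First, a committed spell ends within $\rho d+7b$ of its beginning, or of time $0$. Indeed, the link starts with work at most $2b$, waits at most $b$, and receives at most $m+\delta$ in the next $d$ time units.

Second, suppose a link commits at a time $s>0$ with offset zero, and remains committed until $t$. It transmits from time $s+T_s+w+\delta$ on. For any $x\in[s,t]$, (8) then gives
$$t\le x+T_s+w+\nu+a(x,t]+O(\delta).\tag{9}$$

Offsets are zero unless we say otherwise.

**Step 2: an initial lull.** We arrange one of the following at some time $x_0\in[d,6d]$, in such a way that every link committed at $x_0$ has offset zero.

- (L) $a(x_0,x_0+J\ell]\le m_0$. In this case put $z_0=x_0$.
- (G) There are no arrivals in an interval $(x_0,z_0)$ with $\ell<z_0-x_0\le w_1$.

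In case (a), divide $(2d,3d]$ into intervals of length $J\ell$. By (8), for large $d$ one of them has $a\le2\rho J\ell\le m_0$. This is (L). Case (b) is proved in the Appendix.

**Step 3: widening the gap.** The idea is to wake late at the front of the traffic and early at its rear. Put $w_*=w_1-\delta$ and $\gamma_0=z_0-x_0$, and define
$$z_{j+1}=z_j+w_*+d,\qquad\gamma_{j+1}=\min(\gamma_j+w_*-\ell,\ d+w_*-m-2\nu),\qquad x_j=z_j-\gamma_j.$$
Then
$$x_{j+1}-d=\max(x_j+\ell,\ z_j-d+m+2\nu).\tag{10}$$
A link that commits in $(x_j,x_{j+1}]$ gets the smallest offset for which its Wakeup ends no earlier than $z_j+w_*$. We prove by induction that

- (i) there are no arrivals in $(x_j,z_j)$;
- (ii) every link committed at $x_j$ empties by $x_{j+1}-d$.

Statement (i) holds for $j=0$. It ensures that the prescribed offsets exist, because a link can commit only at an arrival. Moreover, (i) and (ii) imply that no link transmits in $(x_{j+1}-d,z_{j+1}-d)$, which is (i) for $j+1$. So it suffices to derive (ii).

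A link committed at $x_j$ with a positive offset starts its burst by $z_{j-1}+w_1=z_j-d+\delta$. The burst has length at most $\nu+m+\delta$. By (10), it ends in time.

For a link with offset zero, we claim that
$$a(x_j,x_j+\ell]\le2m_0.\tag{11}$$
Since $\nu\le m_0/2$, (9) and (11) show that the link empties by $x_j+\ell$, as required.

In case (G), and in case (L) with $j\ge J$, we have $\gamma_j>\ell$. Then the left side of (11) is zero. In case (L) with $j<J$, we have $x_{j+1}=x_j+\ell+d$, and we carry along the stronger bound
$$a(x_j,x_j+(J-j)\ell]\le m_0+j\nu.$$
It holds for $j=0$. A frame counted at stage $j+1$ was sent in $(x_j+\ell,x_j+(J-j)\ell]$. By (ii), it either arrived after $x_j$ and was counted at stage $j$, or was held at $x_j$ by a waiting link. Frames of the second kind add at most $\nu$. This completes the induction.

**Step 4: reaching a seed.** After a number of stages bounded in terms of the fixed parameters, $\gamma_j$ reaches its cap. From then on $x_{j+1}=z_j+m+2\nu$, and just before $z_j$ all links are in LPI. So work of more than $m-\nu$ per link is in flight, and all of it arrives in $[z_j,z_j+m+2\nu]$. By (8),
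$$A_i[z_j,z_j+x]\ge x-3\nu-O(\delta),\qquad0\le x\le m+2\nu.$$
Every link therefore commits by $z_j+5\nu\le z_j+\sigma-\delta$, and starts its burst in $[z_j+w_*,z_j+w_1]$. Since $w_*>4\nu$, it cannot empty before all this work has arrived. Hence every link is empty at $z_{j+1}$.

Apply the same argument at the next stage. Now all bursts start in $[z_{j+2}-d,z_{j+2}-d+\delta]$ and have length within $\delta$ of $m$. Afterwards the links are empty and in LPI.

The links of $\mathcal O$ have total level at most $4\delta n\le\beta n/8$, and $Z$ has not changed. Thus every time in $[z_{j+2}-H/2,z_{j+2}]$ is a seed. Take $T_1$ to be an upper bound on $z_{j+2}$. ∎

## V. Mean Delay and Wakeup Rate

Let $g_*$ solve $E(g_*-U)^+=\nu$, and define
$$D_*=T_w+g_*=\begin{cases}T_w+\sqrt{2\sigma\nu},&\nu\le\sigma/2,\\ T_w+\nu+\sigma/2,&\nu\ge\sigma/2,\end{cases}\qquad f_*=\frac1{d+D_*}.\tag{12}$$

Call a round *fair* if $|n^{-1}\sum_i(x-U_i)^+-E(x-U)^+|\le\kappa$ for all $x$. By the Glivenko–Cantelli theorem, for large $n$ each round is fair with conditional probability at least $1-\kappa$.

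**Lemma 7.** *If two consecutive rounds of a run are fair, the second has length $d+D_*+O(\kappa)$ and contains $1+O(\kappa)$ Wakeups per link. If $B$ is the work transmitted per link in it, then*
$$\int_{\rm round}\frac1n\sum_i\min(q_i,d)\,dt=D_*B+O(\kappa).$$

*Proof.* By Lemma 3 and the fairness of the first round, the second round has $G(x)=E(x-U)^++O(\kappa)$. Its aligned start times have mean $\bar s=\sigma/2+O(\kappa)$. Convexity gives $g=g_*+O(\kappa)$, and hence the length of the round.

Irregular links contribute $O(\beta)=O(\kappa)$ to each quantity. A regular link wakes once and sends $M+O(\kappa)$. Its backlog at time $x$ is less than $d$. Up to $O(\kappa)$, this backlog is the average of $\min((x-s_j)^+,M)$ over aligned $j$, minus $\min((x-g-T_w-U_i)^+,M)$. Its integral is therefore
$$M(g+T_w+U_i-\bar s)+O(\kappa).$$
Now average over $i$ and use the fairness of the second round. ∎

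**Theorem 1.** *Assume Condition F, and let $d$ be sufficiently large. For every $\varepsilon>0$ there are $p_0<1$ and $n_0$ with the following property. For each $p\in(p_0,1)$, all sufficiently large $\mu$, all $n\ge n_0$ and every initial state,*
$$\limsup_{T\to\infty}|D(T)-D_*|\le\varepsilon,\qquad\limsup_{T\to\infty}|f(T)-f_*|\le\varepsilon.$$
*Moreover, in the long run, an expected fraction at least $1-\varepsilon$ of the time is covered by rounds in which all but $\varepsilon n$ links send exactly one burst and start within $T_w$ of each other.*

*Proof.* Choose $\kappa$ small, and then $\delta$, $p$ and $\mu$ as in Lemma 6. We divide the time axis as follows.

At a multiple of $d$, if no attempt or run is in progress and the state is typical, begin an *attempt*. It ends at the first multiple of $H/2$ that is a seed, or after time $T_1$ if there is none. At a seed, begin a run, and stop it after at most $K$ rounds.

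By Lemmas 5 and 6, each attempt leads to a run of $K$ rounds with conditional probability at least $\frac12e^{-cn\mu/2}$. Such a run lasts at least $Kd$. The expected number of attempts begun by time $T$ is therefore at most
$$2e^{cn\mu/2}\Big(\frac T{Kd}+1\Big)=O(e^{-cn\mu/2})\,T+2e^{cn\mu/2}.\tag{13}$$

The time not covered by rounds to which Lemma 7 applies is of three kinds.

1. Each attempt accounts for a bounded amount of time: the attempt itself, the first round of its run, a failed round, and the wait for the next multiple of $d$. By (13), the long-run fraction is at most $\kappa$ for large $\mu$.
2. Some intervals $[jd,(j+1)d)$ begin in a state that is not typical. By Lemma 2 and Markov's inequality, their long-run expected fraction is at most $\kappa$ for large $\mu$.
3. Rounds that are not fair, and their successors, take an expected fraction $O(\kappa)$.

Together with Lemma 3, this proves the last statement.

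At all times the truncated backlog is at most $d$, work is sent at rate at most $1$, and the Wakeups of a link are at least $T_w$ apart. So the uncovered time contributes $O(\kappa)$ to each long-run average.

By Lemma 7, the Wakeup rate is $f_*+O(\kappa)$. The mean truncated backlog is $D_*$ times the rate of transmitted work, up to $O(\kappa)$. That rate is $\rho$ by Lemma 2, and (1) shows that removing the truncation adds at most $C_p/\mu$. A link holds $\lceil\mu q_i\rceil$ frames, so for large $\mu$ the mean delay is $D_*+O(\kappa)$. Taking $\kappa$ small enough completes the proof. ∎

The next theorem needs no randomness in the Wakeup time. It includes the 10GBase-T values $T_s=2.88\,\mu$s, $T_w=4.48\,\mu$s and $\sigma=0$, for which $D_*=T_w+N/\mu$.

**Theorem 2.** *Let $T_s\ge0$, $0\le\sigma<T_w$, $\nu>0$ and $0<\rho<1$ be arbitrary, and let $d$ satisfy (4). Suppose that at time $0$ nothing is in flight, and every link holds $\lceil\lambda d\rceil$ frames and begins a Wakeup.*

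*For every $\varepsilon>0$ there are $p_0<1$, $c>0$ and $n_0$ with the following property. For each $p\in(p_0,1)$ and all sufficiently large $\mu$, there is $T_0$ such that*
$$|D(T)-D_*|\le\varepsilon,\qquad|f(T)-f_*|\le\varepsilon$$
*whenever $n\ge n_0$ and $T_0\le T\le de^{cn\mu}$.*

*Proof.* Only external frames arrive before $t_0=T_w+d$. A link that receives work at most $\kappa$ by then is aligned at $t_0$, with $M=\rho d$, and has level $0$. A link that receives work $x>\kappa$ has level at most $3+(d+x)/u$. The expected external work per link is $(1-p)\rho t_0$. By Markov's inequality, $t_0$ is a seed with probability at least $1-\kappa$ when $p$ is close to $1$.

By Lemma 5, with probability at least $1-2\kappa$ one run covers $[t_0,de^{cn\mu}]$. The averaging in the proof of Theorem 1 now applies. The initial terms in Lemma 2 are uniform in $n$, so $T_0$ does not depend on $n$. ∎

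## VI. Power Efficiency and Delay Tradeoff

### A. Power Efficiency versus Mean Delay

Consider one link with Poisson input and any values of $\tau$ and $N$. Let $\alpha$ be the number of frames present at the end of a vacation. The generalized P-K formula [1, Theorem 1], which for random Wakeup times follows from the decomposition of Fuhrmann and Cooper [17], gives
$$D_P=\frac{\rho}{2\mu(1-\rho)}+\frac{E[\alpha(\alpha-1)]}{2\lambda E\alpha}+\frac1\mu.$$
The Wakeup rate is $f_P=\lambda(1-\rho)/E\alpha$. By Jensen's inequality, every choice of $\tau$ and $N$ satisfies
$$f_P\Big(D_P+\frac1{2\lambda}\Big)\ge\frac{1-\rho}2.\tag{14}$$
In the network, by contrast, $f_*D_*=D_*/(d+D_*)$. Below, $f$ and $D$ denote the upper limits of $f(T)$ and $D(T)$.

**Corollary 1.** *Let $T_s\le T_w/10$ and $3T_w/4\le\sigma<T_w$, and let $R>1$.*

1. *For every load $\rho$, there are $N,d,p,\mu$ such that $f\,(D+1/(2\lambda))\le(1-\rho)/(2R)$ for all large $n$ and every initial state.*
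2. *For every sufficiently small $\rho$, they can be chosen so that also $D\le D_P/R$ and $f\le f_P/R$. Here the Poisson link uses the $N$ policy with the same $N$, $\mu$ and load.*

*Proof.* Take $\nu=\nu_0(1-\rho)$. As $d$ grows, $D_*$ stays fixed and $f_*\to0$. Theorem 1 gives the first statement.

Under the $N$ policy, $N\le E\alpha\le N+\lambda(T_s+T_w+\sigma)\le\mu b$. Hence $D_P\ge\nu/(4\rho)$ and $f_P\ge\rho(1-\rho)/b$. Since $D_*\le T_w+\sigma$, the second statement follows by taking $\rho$ small and then $d$ large. ∎

By (3), the power efficiency thus approaches $\eta^*$ while the delay at a link stays bounded. The links sleep while the traffic is in flight. A frame pays the propagation delay with or without EEE, whereas (14) says that a Poisson link with the same Wakeup rate would add about $(1-\rho)d/2$ or more.

### B. Timer versus Counter

For Poisson input, [1] recommends combining the counter with a timer $\tau=(N-1)/\lambda$. In our network this gives up the gain in power.

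Suppose a timer $\tau\ge T_s$ is added. Each link receives external frames at rate $(1-p)\lambda$, and any frame starts the timer. The mean vacation is then at most $1/((1-p)\lambda)+\tau+T_w+\sigma$. Lemmas 1 and 2 remain valid, so vacations still fill a fraction $1-\rho$ of the time. Therefore
$$f\ge\frac{1-\rho}{1/((1-p)\lambda)+\tau+T_w+\sigma}.$$
With $\tau<\nu/\rho$ and large $\mu$, the right side is at least $\rho(1-\rho)/(2b)$, however large $d$ is. The counter lets a link ignore the few frames that arrive between bursts, and the timer forces it to wake for them.

## VII. Conclusion

We determined the long-run mean delay and power efficiency of a symmetric network of counter-based EEE links, in a regime of long propagation delay, long routes and high line rate. Under Condition F the links synchronize from any initial state. Formula (12) then replaces the P-K formula, and the single-link tradeoff can fail by any factor, however many streams each link merges.

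Three questions remain open. With constant Wakeup times we proved that the burst persists, but not that it forms. We do not know whether formation is much faster than our exponential bound. Finally, our proof does not cover short routes or unequal propagation delays.

## Appendix: The Initial Lull at an Arbitrary Load

We prove Step 2 of Lemma 6 in case (b). Here $J=2$ and $b\le3w$. The argument is a dichotomy. Either the links can leave a long interval nearly empty, or they can spread their output so evenly that all of them can be synchronized one flight later.

Put $m_1=m_0/10$ and $s=\sigma-w/100$. Consider the reference evolution in which all offsets are zero. By (8), for large $d$ there is an interval $\mathcal R\subset(2d,3d]$ with
$$|\mathcal R|=\frac{2100w}{1-\rho},\qquad a(\mathcal R)\le\frac{1+\rho}2|\mathcal R|.$$
A *window* is a subinterval of $\mathcal R$ of length $s$ whose distance from the start of $\mathcal R$ is a multiple of $w/200$. There are $K_1\le5\cdot10^5/(1-\rho)$ windows.

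Raising the offset of a Wakeup postpones the following burst by that amount and does not shorten it. Call a link *able* for a window if one of its reference bursts, possibly after such a postponement, overlaps the window for time at least $m_1$.

Committed spells last at most $\rho d+7b$. So for large $d$, the postponements made below do not change any arrival earlier than $2w$ after the end of $\mathcal R$. They can therefore be made for each link separately.

**Case 1: for some window $[t,t+s]$, fewer than $m_1n'/w$ links are able.** Call a burst *long* if it lasts at least $m_1$. Consider a link that is not able. Each of its long bursts either ends before $t-\sigma+2m_1$ or starts after $t+s-m_1$.

To see this, take any other long burst. If it ends at or after $t+m_1$, it already overlaps the window for time $m_1$. If not, the smallest postponement that moves its original end to $t+m_1$ or later is at most $\sigma-\delta$, and it creates such an overlap.

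Let
$$I=[t-\sigma+2m_1,\ t+s+\sigma-2m_1].$$
If the link has a long burst that starts in $I$, postpone the first one by $\sigma-\delta$. That burst now starts after $I$, so only short bursts meet $I$. There are at most four of them, because $|I|<3w$ and bursts are at least $w$ apart.

Leave the able links unchanged. The average work sent in $I$ is then at most
$$4m_1+\frac{m_1}w\cdot3w+O(\delta)\le m_0.$$
Also
$$|I|=3\sigma-w/100-4m_1\ge2\ell.$$
So $I+d$ provides (L).

**Case 2: every window has at least $m_1n'/w$ able links.** Assign to each window $\lfloor m_1n'/(wK_1)\rfloor$ able links, using no link twice, and make the corresponding postponements. For large $n$, the average work sent in each window is at least
$$\frac{m_1^2}{2wK_1}-O(\delta)\ge2\nu.$$
Put $s'=\sigma-w/200$. By (8), every link receives at least $\nu$ in every subinterval of $\mathcal R+d$ of length $s'$.

Consider a vacation that begins in $\mathcal R+d$, at least $s'$ before its end. Since $T_s\le s'$, the Wakeup begins within time $s'$. By choosing the offset, we can therefore give the vacation any length in $[w+s',w_1]$, up to an error $\delta$. This interval has length $w/200$, and $w_1<2w$. So every number of at least $800w$ is a sum of such lengths.

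Let $t_0$ be the start of $\mathcal R+d$, and define
$$y(t)=\max_{t_0\le v\le t}\big(v-t_0-a(t_0,v)\big).$$
This function is nondecreasing and grows at rate at most $1$. Since $a(\mathcal R+d)\le a(\mathcal R)+4b$, it exceeds $1000w$ by the end of $\mathcal R+d$.

Let $V_i(t)$ be $q_i(t_0)$ plus the time that link $i$ spends on vacation in $(t_0,t]$. Conservation of work gives
$$V_i(t)=t-t_0-A_i(t_0,t]+q_i(t).$$
Since $V_i$ is nondecreasing, (8) shows that whenever link $i$ empties,
$$y(t)=V_i(t)+O(\delta).\tag{15}$$

At the first emptying after $t_0$ we have $V_i\le4b+s'+w_1\le15w$. Hence, for any $y^*\in[900w,901w]$, we can choose the subsequent vacations so that each link empties at a time when $V_i=y^*+O(\delta)$. By (15), all these vacations begin more than $s'$ before the end of $\mathcal R+d$, so the choices are available.

The function $y$ crosses $[900w,901w]$ in time at most $|\mathcal R|$. By the pigeonhole principle, we can choose $y^*$ so that $y$ crosses the relevant $O(\delta)$-neighborhood of $y^*$ in time $O(\delta)$. All links then begin a vacation within $O(\delta)$ of each other.

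Give each of these vacations the largest offset. No link transmits during an interval of length $w_1-O(\delta)>\ell$. One flight later, this interval provides (G).

In both cases, every link with a positive offset commits at least $d-O(w)$ before $x_0$, with an absolute implied constant. For large $d$ it has emptied by $x_0$, as Step 2 requires. ∎
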